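\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Persistent Monitoring of Fast and Crossing Targets\\ in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when optimal persistent monitoring of mobile targets on a line can be achieved with finitely many full-speed and target-tracking arcs. This is known for targets that are no faster than the agents and never share a sensing range. We remove the speed bound for any number of agents, allowing finitely many changes between slow and fast motion. For a single agent we also remove the separation requirement: finitely many arcs suffice for generic piecewise smooth motions, including those in which targets cross. The same holds for a team unless, along every optimal trajectory, some agent senses two targets at once while sharing one of them with another agent. For arbitrary teams and generic motions, $K$ arcs per agent achieve the optimal cost up to $O(K^{-2})$. Two examples show that genericity cannot be dropped and that this rate is sharp.
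\end{abstract}

\section{Introduction}
Persistent monitoring asks how mobile sensors should move when the information they collect keeps going out of date. A standard model attaches to each target an uncertainty that behaves like a fluid queue: it fills at a constant rate and is drained by nearby agents~\cite{smith,cassandras}. Minimizing the accumulated uncertainty is a nonconvex and nonsmooth Optimal Control Problem (OCP). Numerical methods therefore search over trajectories with finitely many parameters, and it matters whether this restriction loses anything.

In this paper we address that question for mobile targets on a line. The closest result is due to Hall, Andersson and Cassandras~\cite[Thm.~1]{hall}. They prove that some optimal control consists of finitely many arcs, on each of which an agent moves at full speed or copies the velocity of a target. They assume that no target is faster than the agents, and that the targets always stay more than one sensing diameter apart. Simultaneous sensing is explored there only numerically.

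For static targets, descriptions by switching points and dwell times were derived from a Hamiltonian analysis in~\cite{cassandras,zhou}. That analysis does not rule out accumulating switches, and the singular arc lemma in~\cite{zhou} concerns isolated targets. Pinto et al.~\cite[Prop.~4]{pinto} bound the number of switches in a Kalman filtering model, again for isolated targets. Later work develops trajectory optimization schemes~\cite{bilevel,partition}. Finiteness theorems also exist for separated continuous linear programs~\cite{pullan,weiss}, but those problems are convex and their controls act directly on the queues. We are not aware of a finiteness proof that allows overlapping sensing ranges.

Our contribution has three parts. First, Theorem~\ref{thm:main} extends the existence of an optimal control with finitely many arcs to fast targets for every team size, and to generic unseparated targets for one agent. The setting of~\cite{hall} is a special case. Second, Theorem~\ref{thm:rate} bounds the loss from using $K$ arcs by $O(K^{-2})$ for any team, without separation. Third, we show that finiteness can fail for two static targets at any distance strictly between one and two sensing radii. For one agent it fails at a nongeneric configuration, through chattering. For two agents it can fail even when the targets are in general position, and the loss can be of exact order $K^{-2}$.

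Sec.~\ref{sec:problem} states the OCP. Sec.~\ref{sec:char} proves the main theorem. Sec.~\ref{sec:param} discusses the resulting parameterization and proves the error bound. Sec.~\ref{sec:examples} gives the two examples, and Sec.~\ref{sec:conclusion} lists open questions.

\section{Problem Formulation}\label{sec:problem}
We use the model of~\cite{hall}. On the horizon $[0,T]$, agent $j\in\{1,\dots,N\}$ has position $s_j(t)\in\mathbb R$, a given initial position, and dynamics $\dot s_j=u_j$ with measurable $|u_j|\le1$. We call a $1$-Lipschitz function a \emph{path}. Target $i\in\{1,\dots,M\}$ follows a given Lipschitz trajectory $\vartheta_i$. For sensing radii $r_j>0$ and constants $B_i>A_i>0$, put
\begin{equation}\label{eq:rate}
q_{ij}=\min\Big\{1,\frac{|s_j-\vartheta_i|}{r_j}\Big\},\qquad g_i=A_i-B_i+B_i\prod_{j}q_{ij}.
\end{equation}
The uncertainty $R_i$ starts at a given $R_i(0)\ge0$ and changes at rate $g_i$, except that it cannot fall below zero. Thus $\dot R_i=g_i+\zeta_i$ a.e., where the \emph{unused rate} $\zeta_i\ge0$ equals $-g_i$ on $\{R_i=0\}$ and vanishes elsewhere. The solution is Skorokhod's reflection~\cite{skorokhod},
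\begin{equation}\label{eq:reflection}
R_i(t)=\max\Big\{R_i(0)+\int_0^tg_i,\ \max_{0\le\tau\le t}\int_\tau^tg_i\Big\}.
\end{equation}
The OCP is
\begin{equation}\label{eq:ocp}
J^*=\min_u J(u),\qquad J(u)=\frac1T\int_0^T\sum_iR_i(t)\,dt .
\end{equation}
By~\eqref{eq:reflection}, $R_i$ is a monotone, convex and continuous function of $g_i$. In particular the minimum exists, by the Arzel\`a--Ascoli theorem. We will often use the following fact. If $g_i$ is continuous near $t\in(0,T)$ and $R_i(t)=0$, then $g_i(t)\le0$, with equality if a component of $\{R_i>0\}$ starts at $t$.

An \emph{arc} of agent $j$ is an interval on which $u_j$ agrees a.e.\ with one of $1,-1,\dot\vartheta_1,\dots,\dot\vartheta_M$. The first two kinds are \emph{bang} arcs. Let $\mathcal Y_K$ be the set of switching times and arc labels that describe admissible controls with at most $K$ arcs per agent, and let $H$ map these parameters to the control. The map $H$ is continuous into $L^1$, and admissibility is a closed condition, so $\mathcal Y_K$ is compact. We write $J_K=\min_{\pi\in\mathcal Y_K}J(H(\pi))$.

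\section{Optimal Control Characterization}\label{sec:char}
When an agent senses one target, moving closer to it can only help. When it senses several, no such pointwise comparison is available. We instead show that an optimal agent crosses the boundaries of the sensing regions only finitely often (Lemma~\ref{lem:edges}). Fixing the crossing times leaves a convex problem, which has a solution with finitely many arcs (Lemma~\ref{lem:convex}).

A target is \emph{slow} on an interval if $|\dot\vartheta_i|\le1$ a.e.\ there. It is \emph{fast} if $\dot\vartheta_i\ge1$ a.e.\ or $\dot\vartheta_i\le-1$ a.e. It is \emph{crowded} for agent $j$ if at some time its distance to another target is at most $2r_j$. For agent $j$, each target defines five \emph{curves}:
\[
\text{the \emph{center} }\vartheta_i,\qquad\text{the \emph{balance curves} }\vartheta_i\pm r_j(1-A_i/B_i),\qquad\text{the \emph{edges} }\vartheta_i\pm r_j .
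\]
A lone agent on a balance curve makes $g_i=0$.

\begin{assumption}\label{ass}
The horizon is divided into $n_0$ closed intervals such that:
\begin{enumerate}
\item[(i)] On each interval, each target is slow or fast.
\item[(ii)] For each agent, its crowded targets are $C^3$ on each interval, with $\ddot\vartheta_i\ne0$ whenever $|\dot\vartheta_i|=1$. Whenever two of their curves meet, this happens before time $T$, no third curve passes through the point, and the two velocities differ from each other and from $\pm1$.
\end{enumerate}
At the division points, these conditions apply to left and right derivatives separately.
\end{assumption}

Part (ii) implies that crowded targets have unit speed, and their curves meet, at only finitely many times.

\begin{remark}\label{rem:generic}
Under the hypotheses of~\cite{hall}, all targets are slow and none is crowded, so Assumption~\ref{ass} holds. The assumption is also generic: for arbitrary piecewise $C^3$ motions, it holds for $\vartheta_i(t)+\alpha_i+\beta_it$ for almost every $(\alpha,\beta)\in\mathbb R^{2M}$. Indeed, by Sard's theorem, almost every $\beta$ makes the zeros of $\dot\vartheta_i+\beta_i\pm1$ simple, and we add them to the division points. For almost every $\alpha$, Sard's theorem then makes all meetings transversal, and they avoid the division points and $T$. For almost every offset of a third target, its curves miss the finitely many meeting points of a given pair.
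\end{remark}

We begin with a single target. Among the paths on $[t_1,t_2]$ with given endpoint values $x_1,x_2$, there are a lowest one $\underline s$ and a highest one $\overline s$. Each has at most two bang arcs. Put $\clip(k)=\max\{\underline s,\min\{k,\overline s\}\}$.

If $k$ is a path, then $\clip(k)$ consists of a bang arc, an interval on which it equals $k$, and a bang arc, any of which may be empty. To see this, note that $|k(t)-x_1|\le t-t_1$ holds on a final interval and $|k(t)-x_2|\le t_2-t$ on an initial one. If these intervals intersect, then $\clip(k)=k$ on the intersection, with one bang arc on either side. Otherwise $\clip(k)$ is $\underline s$ or $\overline s$. This gives the slow case of our first lemma, which is~\cite[Lemma~1]{hall}.

\begin{lemma}\label{lem:single}
Let $s$ be a path on an interval on which target $i$ is slow or fast. There is a path $s'$ with the same endpoints and at most four arcs such that $|s'-\vartheta_i|\le|s-\vartheta_i|$.
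\end{lemma}
\begin{proof}
For a slow target take $s'=\clip(\vartheta_i)$. For a fast target, the difference between any path and $\vartheta_i$ is monotone. Cut the interval at a zero of $s-\vartheta_i$, if there is one. On each part, all paths with the endpoints of $s$ stay weakly on the same side of $\vartheta_i$, so $\underline s$ or $\overline s$ is pointwise closest.
\end{proof}

\noindent\textbf{One agent and several targets.}
Fix an agent, omit its index, and put $b_i=B_i/r$ and $\rho_i=r(1-A_i/B_i)$. Fix a closed interval $I\subseteq[0,T]$ and a set $\mathcal T'$ of targets crowded for this agent. For $i\in\mathcal T'$, let $g_i$ be a fixed bounded measurable function outside $I$, and let
\[
g_i=\min\{A_i,\ b_i(|s-\vartheta_i|-\rho_i)\}\quad\text{on }I.
\]
This is~\eqref{eq:rate} when no other agent contributes. The next three lemmas concern the minimization of $\Phi(s)=\sum_{i\in\mathcal T'}\int_0^TR_i$ over paths on $I$ with prescribed endpoints.

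A \emph{pattern} is a family of measurable functions $\chi_i:I\to\{0,1\}$. Let $\Phi^\chi$ be the cost obtained by using, on $I$, the rates
\begin{equation}\label{eq:pattern}
g_i=\chi_ib_i(|s-\vartheta_i|-\rho_i)+(1-\chi_i)A_i .
\end{equation}
Then $\Phi^\chi$ is convex and $\Phi^\chi\ge\Phi$. Equality holds at $s$ for its \emph{own pattern} $\chi_i=\one_{\{|s-\vartheta_i|<r\}}$. A minimizer of $\Phi$ therefore minimizes $\Phi^\chi$ for its own pattern.

The following is a form of the minimum principle used in~\cite{cassandras,zhou}. We derive it by convex duality, so that nothing is assumed about the zeros of $R_i$.

\begin{lemma}\label{lem:costate}
Let $\varepsilon\in\mathbb R$, and let $s$ minimize $\Phi^\chi(s)-\varepsilon\int_I(T-t)s\,dt$. There are finite nonnegative measures $\nu_i$ supported on $\{R_i=0\}$, without an atom at $T$, such that
\begin{equation}\label{eq:lambda}
\lambda_i(t):=T-t-\nu_i((t,T])\ge0,\qquad \lambda_i\zeta_i=0\ \text{a.e.}
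\end{equation}
There are also measurable $\sigma_i:I\to[-1,1]$, equal to $\sgn(\vartheta_i-s)$ where $s\ne\vartheta_i$, and a Lipschitz function $\mu$, such that a.e.\ on $I$
\begin{equation}\label{eq:mu}
\dot\mu=-w,\qquad w=\varepsilon(T-t)+\sum_i\chi_i\sigma_ib_i\lambda_i,\qquad u=\sgn\mu\ \text{ where }\mu\neq0 .
\end{equation}
If $I=[0,T]$ and the right endpoint is free, the same holds with $\mu(T)=0$. Assumption~\ref{ass} is not needed.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the convex, weak-$*$ compact set of nonnegative measures on $[0,T]$ with $\nu([t,T])\le T-t$ for all $t$. Put $X_i(t)=R_i(0)+\int_0^tg_i$ and $\mathcal L_i=\int X_i\,(dt-d\nu_i)$. For $\nu_i\in\mathcal V$, Fubini's theorem gives
\begin{equation}\label{eq:duality}
\int_0^TR_i=\mathcal L_i+\int_0^T\lambda_i\zeta_i+\int R_i\,d\nu_i,\qquad
\mathcal L_i=\big(T-\nu_i([0,T])\big)R_i(0)+\int_0^T\lambda_ig_i .
\end{equation}
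The two terms added to $\mathcal L_i$ are nonnegative. Both vanish when $t+\lambda_i(t)=\inf(\{\tau>t:R_i(\tau)=0\}\cup\{T\})$. Hence $\int R_i=\max_{\mathcal V}\mathcal L_i$.

A continuous convex--concave function on a product of compact convex sets has a saddle point~\cite{sion}. So there are $\nu_i$ for which those two terms vanish at $s$, and for which $s$ minimizes
\[
\int_I\Big(\sum_i\chi_ib_i\lambda_i|s-\vartheta_i|-\varepsilon(T-t)s\Big)dt .
\]
This functional is convex and continuous on $L^2(I)$. It thus has a subgradient $-w$, necessarily of the form~\eqref{eq:mu}, such that $s$ maximizes $\int_Iws$ over the admissible paths.

Let $W(t)$ be the integral of $w$ from $t$ to the end of $I$. Then $u$ maximizes $\int_IWu$ subject to $|u|\le1$ and a prescribed $\int_Iu$. Hence there is a threshold $W_0$ with $u=\sgn(W-W_0)$ where $W\ne W_0$. Take $\mu=W-W_0$. For a free endpoint, $W_0=0$.
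\end{proof}

We record two consequences. Note first that $d\lambda_i=-dt+d\nu_i$, so $\lambda_i$ has slope $-1$ where $R_i>0$. Consider an open subinterval of $I$ on which $g_i$ is Lipschitz.
\begin{enumerate}
\item[(P1)] If $g_i$ has no zero or is strictly decreasing there, then $\lambda_i=(\tau_i-t)^+$ for some $\tau_i$, and $R_i(t)=0$ exactly when $t\ge\tau_i$.
\item[(P2)] $d(\lambda_ig_i+R_i)=\lambda_i\dot g_i\,dt$.
\end{enumerate}
For (P1), once $R_i$ vanishes it stays zero with $\zeta_i>0$, so $\lambda_i=0$ from then on. There is no jump at that time, because $\lambda_i$ is nonnegative and only jumps upward. For (P2), apply (P1) to the components of $\{g_i\ne0\}$ to get $g_i\,d\nu_i=-\zeta_i\,dt$, and use the product rule.

The next lemma is the central step. Its proof uses versions of the Hamiltonian, written in frames that move with the curves, as Lyapunov functions.

\begin{lemma}\label{lem:edges}
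Under Assumption~\ref{ass}, if $s$ minimizes $\Phi$, then $\Phi^\chi(s)=\Phi(s)$ for a pattern $\chi$ with finitely many discontinuities.
\end{lemma}
\begin{proof}
We show that for every $t^*\in I$, on either side of $t^*$, there is a one-sided neighborhood in which $s$ stays weakly on one side of each edge. Compactness then gives a finite partition of $I$ with this property, and hence the pattern.

Suppose instead that, for some edge $k$, the function $y=s-k$ takes both signs arbitrarily close to $t^*$ on one side. Apply Lemma~\ref{lem:costate} with $\varepsilon=0$ and the pattern of $s$ itself. Write the original time as $t^*+\eta t$, where $\eta=\pm1$ and $t\in(0,\delta)$, and replace $\mu$ by $\eta\mu$. In the new time, \eqref{eq:mu} and (P2) are unchanged, while
\begin{equation}\label{eq:orientation}
\dot R_i=\eta(g_i+\zeta_i),\qquad d\lambda_i=\eta(-dt+d\nu_i).
\end{equation}
We shrink $\delta$ whenever needed. Values at $0$ are one-sided limits, and $C,\kappa>0$ denote constants that may change from line to line.

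Since $y(0)=0$ and $y$ is not monotone near $0$, we have $|\dot k|<1$ on $(0,\delta)$ and $\mu(0)=0$. In particular $y,\mu=O(t)$.

At most one other curve $c$ is met by $s$ at arbitrarily small positive times, because such a curve passes through $k(0)$. If $c$ exists, then $t^*<T$ and $|\dot k(0)|<1$. Also $|\dot c(0)|<1$, since otherwise $s-c$ would be strictly monotone. After reflecting space if necessary, $\omega=c-k$ satisfies $\omega(0)=0$ and $\dot\omega(0)>0$. By (P1), each $\lambda_i$ is affine on $(0,\delta)$ unless $c$ is a balance curve of target $i$.

Let $w_-$ and $w_+$ be the sum in~\eqref{eq:mu}, with the values that $\chi_i\sigma_i$ take just below and just above $k$. Both have bounded variation, and
\[
w_+-w_-=D:=b_{i_0}\lambda_{i_0},
\]
where $i_0$ is the target with edge $k$. As $g_{i_0}>0$, the function $D$ is affine and positive on $(0,\delta)$. If $t^*<T$, then also $D(0)>0$. This is clear for $\eta=1$. For $\eta=-1$, it holds because $R_{i_0}$ is positive at $t^*$, so that $\lambda_{i_0}\ge0$ keeps decreasing past $t^*$ in the original time.

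We claim that
\begin{equation}\label{eq:notmonotone}
\mu\text{ is not monotone on any interval }(0,\delta).
\end{equation}
Otherwise, near $0$, either $\mu$ has a strict sign or $\mu\equiv0$. The first makes $y$ monotone. The second gives $w=0$ a.e., so both $w_-$ and $w_+$ vanish at arbitrarily small times. If they are affine, this contradicts $D>0$. If they are not, then $c$ exists, and it contradicts $D(0)>0$.

Below we use $\mu u=|\mu|$ and $\frac{d}{dt}|\mu|=-wu$, which hold a.e.

\smallskip
\emph{Case 1: $c$ is absent or is a balance curve, and each of $w_\pm$ is affine or nonzero at $0$.}
Here $w$ always equals $w_+$ or $w_-$. With $y^\pm=\max\{\pm y,0\}$, set
\[
e=|\mu|-\dot k\mu\ge0,\qquad E=e+w_+y^+-w_-y^-.
\]
Then
\begin{equation}\label{eq:energy}
dE=-\ddot k\mu\,dt+y^+dw_+-y^-dw_-,\qquad\text{and hence}\quad E=o(t),
\end{equation}
because the variation of $w_\pm$ on $(0,t]$ tends to zero. Each of $w_\pm$ has a strict sign or vanishes identically, so~\eqref{eq:notmonotone} forces $w_-<0<w_+$. All three terms of $E$ are therefore nonnegative.

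By Assumption~\ref{ass}, $1-|\dot k|$ has at worst a simple zero at $0$, so $|\ddot k\mu|\le(1/t+C)e$. Each of $w_\pm$ is either bounded away from zero or a multiple of $t$. It follows that $dE\le E(t^-)(dt/t+d\varrho)$ for a finite measure $\varrho\ge0$. Gronwall's inequality gives $E(t)\le CtE(t_0)/t_0$ for $t_0<t$. Letting $t_0\to0$ yields $E\equiv0$, so $y\equiv0$, a contradiction.

\smallskip
\emph{Case 2: $c$ is an edge or a center.}
Now $w_-$, $w_+$ and the value $w_c$ of $w$ above $c$ are affine. Each has a strict sign or vanishes identically. Choose $\delta$ with $s(\delta)=c(\delta)$.

If $w_c<0$, then $s\le c$ on $(0,\delta)$. Indeed, on an excursion above $c$ the function $\mu$ would increase strictly, so $s-c$ would first decrease and then increase, which is impossible. The same argument, applied to the excursions below $k$, shows that $w_-\le0$.

Let $\xi=\min\{1,\max\{0,y/\omega\}\}$ and $V=\dot k+\xi\dot\omega$. Put $F_1=w_+\omega\xi$ if $w_+\ge0$, and $F_1=w_+\omega(\xi-1)$ otherwise. Define
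\[
e=|\mu|-V\mu\ge\kappa|\mu|,\qquad E=e-w_-(k-s)^++w_c(s-c)^++F_1 .
\]
All four terms of $E$ are nonnegative. Let $p=1$ if $w_+(0)\ne0$, and $p=2$ otherwise. Since $\dot\xi=\one_{\{k<s<c\}}(u-V)/\omega$ a.e., the terms $w(u-V)$ cancel when we differentiate, leaving
\begin{equation}\label{eq:wedge}
\dot E=-\one_{\{k<s<c\}}\frac{\dot\omega}{\omega}e-(\ddot k+\xi\ddot\omega)\mu-\dot w_-(k-s)^++\dot w_c(s-c)^++\Big(\frac pt+O(1)\Big)F_1 .
\end{equation}
An affine function $f$ satisfies $|\dot f|\le(1/t+C)|f|$ near $0$. Hence
\begin{equation}\label{eq:dissipation}
\dot E\le\Big(\frac pt+C\Big)E-\frac pt\,e .
\end{equation}
Moreover $E=O(t^p)$. This is clear for $p=1$, and for $p=2$ it follows from~\eqref{eq:wedge}, which gives $\dot E\le Ct$.

By~\eqref{eq:dissipation}, once $E$ vanishes it stays zero. By~\eqref{eq:notmonotone}, $E$ is positive at arbitrarily small times, so $E>0$ near $0$. Integrating $\frac d{dt}\log(E/t^p)\le C-pe/(tE)$ and using $E=O(t^p)$, we obtain
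\begin{equation}\label{eq:integrable}
\int_0^\delta\frac{e}{tE}\,dt<\infty .
\end{equation}

On the other hand, $s$ passes from $k$ to $c$ infinitely often, arriving at times $t_n\to0$. Since $|\dot y|\le2$, there is a fixed $a\in(0,1/2)$ such that $k<s<c$ on $I_n=((1-a)t_n,t_n)$. On $I_n$ we have $E-e\le C|w_+(t_n)|t_n$. Also $\dot\mu=-w_+$ has constant sign there, with $|\dot\mu|\ge|w_+(t_n)|/2$. Thus $|\mu|\ge a|w_+(t_n)|t_n/8$ on at least half of $I_n$, and there $e/E\ge\kappa$. The integrals of $e/(tE)$ over $I_n$ do not tend to zero, contradicting~\eqref{eq:integrable}.

\smallskip
\emph{Case 3: $c$ is a balance curve, and Case 1 does not apply.}
Omit the index of the target to which $c$ belongs, and put $z=s-c$. Then
\[
g=\beta z,\qquad w_+=\beta(\ell-\lambda),\qquad\text{with }\beta=\pm b\text{ and }\ell(t)=\ell_0+\gamma t .
\]
The zeros of $R$ accumulate at $0$, since otherwise $w_\pm$ would be affine. Let $\Omega=\{t\in(0,\delta):R(t)=0\}$.

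One of $w_\pm(0)$ is zero. If $w_-(0)=0$, then $w_+(0)>0$, and~\eqref{eq:energy}, which remains valid, gives $y^+=o(t)$. Then $s$ could not meet $c$ near $0$. Hence $w_+(0)=0$ and $w_-(0)<0$.

Almost everywhere on $\{s=k\}$ we have $|u|<1$, hence $\mu=0$, hence $w=0\ne w_-$. Therefore $w=w_+-D\one_{\{s<k\}}$ a.e. Define
\[
m(t)=\int_0^t\one_{\{s<k\}}>0,\qquad L(t)=\int_0^t\zeta .
\]
We may assume that either $L\equiv0$ or $L>0$ on $(0,\delta)$. In the latter case $\ell_0=\lambda(0)=0$, by~\eqref{eq:lambda}.

Now set
\[
e=|\mu|-\dot c\mu\ge\kappa|\mu|,\qquad G=e+(\ell-\lambda)g-R+D(k-s)^+ .
\]
Then $G(0)=0$, and (P2) gives
\[
\dot G=-\ddot c\mu+\gamma g+\big(\dot D(k-s)-D\dot\omega\big)\one_{\{s<k\}}\le C|\mu|+\gamma g-\kappa\one_{\{s<k\}} .
\]
For $t\in\Omega$ we have $\lambda g=0$ by (P1), and $\int_0^tg=-L(t)$ by~\eqref{eq:orientation}. Thus
\begin{equation}\label{eq:balance}
e(t)+\ell(t)g(t)+\gamma L(t)+\kappa m(t)\le C\int_0^t|\mu|,\qquad t\in\Omega .
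\end{equation}
We claim that
\begin{equation}\label{eq:absorb}
\int_0^t|\mu|\le Ct\big(|\mu(t)|+m(t)\big),\qquad t\in\Omega .
\end{equation}
If $w_+$ has a constant weak sign near $0$, then $w_+\ge0$ by~\eqref{eq:notmonotone}. In that case $\mu-Cm$ is nonincreasing. So $\mu(t)-Cm(t)\le\mu(\tau)\le Cm(t)$ for $\tau\le t$, which proves~\eqref{eq:absorb}.

Otherwise $\ell-\lambda$ changes sign arbitrarily close to $0$, and in particular is not monotone. Since
\[
d(\ell-\lambda)=\eta\big((1+\eta\gamma)\,dt-d\nu\big),
\]
this forces $1+\eta\gamma>0$. If $L>0$, it also forces $\ell=\gamma t>0$, so $\ell\zeta\ge0$ in all cases. Using $g=\eta\dot R-\zeta$ and integrating by parts, we find for $t\in\Omega$ that
\[
\int_0^tw_+z=\int_0^t(\ell-\lambda)g=-(1+\eta\gamma)\int_0^tR-\int_0^t\ell\zeta\le0 .
\]
Finally, $\frac d{dt}(\mu z)=e-wz$ and $|z|\le2t$. Hence $\int_0^te\le2t|\mu(t)|+Ct\,m(t)$, and~\eqref{eq:absorb} follows.

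For small $\delta$, the right side of~\eqref{eq:balance} can now be absorbed, which leaves
\begin{equation}\label{eq:negative}
\ell g+\gamma L<0\quad\text{on }\Omega .
\end{equation}
There is a point of $\Omega$ at which $g=0$. If $R\equiv0$ near $0$, take a time at which $s$ meets $c$. Otherwise take the start, in the original time, of a component of $\{R>0\}$ near $0$. At such a point, \eqref{eq:negative} gives $\gamma<0$ and $L>0$. Then $\ell=\gamma t$, and~\eqref{eq:negative} becomes
\[
t|g(t)|<L(t)=\int_{\Omega\cap(0,t)}|g|,\qquad t\in\Omega .
\]
The finite number $\Gamma=\sup_\Omega|g(t)|/t$ therefore satisfies $\Gamma\le\Gamma/2$. So $\Gamma=0$ and $L\equiv0$, a contradiction.
\end{proof}

The convex cost $\Phi^\chi$ can have many minimizers, not all with finitely many arcs. We select a suitable one by a small perturbation.

\begin{lemma}\label{lem:convex}
Under Assumption~\ref{ass}, if $\chi$ has finitely many discontinuities, then $\Phi^\chi$ has a minimizer with finitely many arcs.
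\end{lemma}
\begin{proof}
Let $\varepsilon>0$ differ from all sums $\sum_i\epsilon_ib_i$ with $\epsilon_i\in\{-1,0,1\}$, and let $s$ be a minimizer as in Lemma~\ref{lem:costate}. We bound its number of arcs independently of $\varepsilon$. The paths with a bounded number of arcs form a compact set, so the lemma follows as $\varepsilon\to0$.

\emph{Reduction to windows.} Cut $I$ at the discontinuities of $\chi$, the division points, the unit-speed times and the meeting times of curves. Cut further, into pieces so short that no path can meet three curves, or two curves of one target, within a piece. In each piece, discard the targets with $\chi_i=0$. A curve with speed above one is met by $s$ at most once, and we cut there too.

In each resulting open interval, \emph{mark} the centers and balance curves that $s$ meets. At most two are marked. They are disjoint and have speed below one. Every target without a marked balance curve has $g_i\ne0$, so by (P1) one more cut makes its $\lambda_i$ affine. We call the resulting intervals \emph{windows} and keep the marks. The number of windows is bounded independently of $\varepsilon$.

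Off the marked curves, (P1) shows that $w$ is locally piecewise affine. Its slopes are nonzero by the choice of $\varepsilon$, so $\mu\ne0$ a.e.\ there. Consequently, on a subinterval where $\mu\ge0$, we have $u=1$ a.e.\ off the marked curves. The agent can then only pass upward through them, staying on each for at most one interval, so it uses at most five arcs. The same holds, downward, where $\mu\le0$.

Call a component of $\{\mu>0\}$ an \emph{up-run}, and a component of $\{\mu<0\}$ a \emph{down-run}, if both its endpoints are interior to the window. There are at most two other components, each a single arc. On a down-run, $w$ takes positive values arbitrarily near the start and negative values arbitrarily near the end. On an up-run the signs are reversed. It suffices to split each window into boundedly many parts, each containing runs of only one direction.

A target with a marked balance curve stays strictly on one side of the agent. Up to reflection of space, under which the sign of $\varepsilon$ is immaterial, there are two cases.

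\emph{All such targets lie below the agent.} On a down-run their rates $g_i$ decrease strictly. By (P1), $w$ is piecewise affine on the run. Its only jumps occur when a center is crossed, and they are upward. Hence there is a time $t_0$ in the run at which $w$ is continuous and zero, and after which it has negative slope.

Just after $t_0$ we have $w=\ell-\sum_{i\in S}b_i\lambda_i$. Here $\ell$ is an affine function determined by the agent's side of each marked center, and $S$ consists of the targets with a marked balance curve and $\lambda_i>0$. Thus $\dot\ell+\sum_Sb_i<0$. Since $d\lambda_i\ge-dt$, the function $\ell-\sum_Sb_i\lambda_i$ is strictly decreasing on the whole window, so it determines $t_0$. There are at most four choices of $(\ell,S)$, and hence at most four down-runs.

\emph{Target $1$ lies below the agent and target $2$ above, each with a marked balance curve.} Then
\[
w=\psi+b_2\lambda_2,\qquad\psi=\ell-b_1\lambda_1,
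\]
where $\ell$ is affine with nonzero slope. After one cut and possibly a reflection, $\ell>0$. Put $a=\dot\ell+b_1$, and suppose that runs of both directions occur.

On an up-run, $\lambda_2$ is nonincreasing by (P1). So $dw\le a\,dt$, which forces $a>0$. On a down-run, $w<0$ near the end requires $\lambda_1>0$ there, and hence throughout the run by (P1). Thus $\dot\psi=a$ and $dw\ge(a-b_2)\,dt$, which forces $a<b_2$. Moreover $\psi$ is increasing and is negative near the end, so it is negative on the whole down-run. Therefore $\lambda_2>0$ at times arbitrarily near the start of every down-run.

On an up-run, $dw\le(a-b_2)\,dt$ as long as $\lambda_2>0$. So $\lambda_2$ vanishes before the run ends, and the run ends with $R_2=0$ and $g_2<0$. From then on, $\lambda_2=0$ as long as $g_2<0$, and no down-run can start. Returning to $g_2=0$ means descending to the balance curve of target $2$, which is impossible while $\mu\ge0$. Hence no down-run follows an up-run, and one further cut suffices.
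\end{proof}

We can now state the main result. Call agent $j$ and target $i$ \emph{adjacent} at time $t$ if $|s_j(t)-\vartheta_i(t)|\le r_j$. A team trajectory has the \emph{star property} if, whenever an agent is adjacent to two or more targets, no other agent is adjacent to any of them. Equivalently, each component of the adjacency graph is a star at all times.

\begin{theorem}\label{thm:main}
Consider the OCP~\eqref{eq:ocp} under Assumption~\ref{ass}. Suppose that
\begin{enumerate}
\item[(a)] $N=1$, or
\item[(b)] no target is crowded for any agent, or, more generally,
\item[(c)] some optimal trajectory has the star property.
\end{enumerate}
Then there are $K<\infty$ and $\pi^*\in\mathcal Y_K$ such that $u^*=H(\pi^*)$ is optimal. If the targets have speeds at most $v$ and mutual distances at least $2\max_jr_j+\Delta$, with $\Delta>0$, one can take $K=4\big(n_0+\lceil(1+v)T/\Delta\rceil\big)$.
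\end{theorem}
\begin{proof}
Under (a) or (b) every trajectory has the star property, so let $s^*$ be as in (c). Near any given time, its adjacency graph is a subgraph of the one at that time. By compactness, we can divide $[0,T]$ into finitely many intervals $I_n$, refining the division in Assumption~\ref{ass}, so that on $I_n$ the adjacency graph is contained in a graph $\mathcal G_n$ that $s^*$ attains at some time.

Define $\hat J$ by replacing $q_{ij}$ with $1$ on $I_n$ whenever $i$ and $j$ are not adjacent in $\mathcal G_n$. Then $\hat J\ge J$, with equality at $s^*$. So $s^*$ minimizes $\hat J$, and every minimizer of $\hat J$ is optimal for $J$.

We modify one agent on one interval $I_n$ at a time, keeping its endpoints and retaining a minimizer of $\hat J$. If the agent has no neighbor in $\mathcal G_n$, use $\overline s$. If it has one, use Lemma~\ref{lem:single} and the monotonicity of~\eqref{eq:reflection}.

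Otherwise its neighbors form a set $\mathcal T'$ of crowded targets adjacent to no other agent. As a function of its path on $I_n$, the cost $T\hat J$ is then $\Phi$ plus a constant, so the current path $s$ minimizes $\Phi$. Take $\chi$ from Lemma~\ref{lem:edges} and a minimizer $s'$ of $\Phi^\chi$ from Lemma~\ref{lem:convex}. Since
\[
\Phi(s')\le\Phi^\chi(s')\le\Phi^\chi(s)=\Phi(s),
\]
we may replace $s$ by $s'$. After finitely many steps, every agent has finitely many arcs.

In the separated case, an agent senses at most one target during any interval of length $\Delta/(1+v)$. Applying Lemma~\ref{lem:single} on such intervals, cut also at the division points, gives the stated $K$.
\end{proof}

\section{Parametric Reformulation}\label{sec:param}
\noindent\textbf{Exact parameterization.}
The parameterization proposed in~\cite[Sec.~IV]{hall} alternates full-speed motion with the tracking of a convex combination of target velocities. With $K$ such phases it contains every control in $H(\mathcal Y_K)$. By Theorem~\ref{thm:main} and Remark~\ref{rem:generic}, for one agent and generic motions it therefore contains a global optimum once $K$ is large enough. This is so even under simultaneous sensing, and copying one target's velocity at a time is enough.

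\smallskip
\noindent\textbf{Arbitrary teams.}
Without the star property, the same parameterization is accurate to second order.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, for any number of agents, there is a constant $C$ depending on the data such that $J_K-J^*\le CK^{-2}$ for all $K\ge1$.
\end{theorem}
\begin{proof}
Take an optimal trajectory, and divide $[0,T]$ into $n$ windows of length $h=T/n$, with $n$ large. Fix an agent $j$, with path $s$, and a window. We consider the paths that agree with $s$ at both ends of the window. Call a center or edge \emph{near} if one of these paths meets it.

Call the window \emph{bad} if it contains a division point or if two curves are near. Two near curves are within $O(h)$ of each other. By transversality, this happens only within time $O(h)$ of a meeting. So the number of bad windows is bounded independently of $n$. On bad windows we take $s'=\overline s$.

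On every other window we construct $s'$, with at most nine arcs, such that the corresponding functions $q'_{ij}$ satisfy
\begin{equation}\label{eq:moment}
\int(q'_{ij}-q_{ij})\le Ch^3\quad\text{for all }i .
\end{equation}
On any interval, the endpoints and the integral of a path can be \emph{matched} with three bang arcs: take $\clip(t+\xi)$ and vary the constant $\xi$. If no curve is near, each $q_{ij}$ is affine in $s$ with constant slope, and matching suffices. If the near curve belongs to an uncrowded target, no other target can be sensed, and Lemma~\ref{lem:single} applies.

Otherwise let $k$ be the near curve. Along all paths considered, $q_{ij}=\alpha_is+\beta_i|s-k|+f_i(t)$ with constants $\alpha_i,\beta_i$. Only the target of $k$ has $\beta_i\ne0$, and $\beta_i$ is positive for a center and negative for an edge.

If $k$ is fast, cut at a zero of $s-k$, if there is one, and match on each part. As in Lemma~\ref{lem:single}, the side of $k$ is preserved, so the integrals in~\eqref{eq:moment} vanish.

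If $k$ is a slow center, take $s'=\clip(k+\xi)$, with $\xi$ chosen so that $\int s'=\int s$. For $\xi\ge0$, the point $s'(t)$ minimizes $|x-k(t)|-x$ over $x\in[\underline s(t),\overline s(t)]$. For $\xi<0$ it minimizes $|x-k(t)|+x$. In both cases $\int|s'-k|\le\int|s-k|$.

If $k$ is a slow edge, let $\tilde k$ be its chord. It has a slope $v$ with $|v|<1$, and $k-\tilde k=O(h^2)$. Put $y=s-\tilde k$. It suffices to preserve $\int y$ without decreasing $\int|y|$. Matching does this before the first zero of $y$ and after the last, or on the whole window if there is no zero.

Between the first and last zeros, let $P_\pm=\int y^\pm$. An excursion of $y$ of duration $\tau$ has area at most $a\tau^2$, where $a=(1-v^2)/4$, with equality for a triangle made of two bang arcs. Hence $\sqrt{P_+/a}+\sqrt{P_-/a}$ is at most the available time. For a suitable $\xi\ge0$, one positive and one negative triangle, of areas $P_++\xi$ and $P_-+\xi$, fill that time exactly. They use three arcs, and~\eqref{eq:moment} follows.

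Carry out this construction for all agents. Telescoping the product in~\eqref{eq:rate} gives
\[
g_i'-g_i=B_i\sum_jQ_{ij}(q'_{ij}-q_{ij}),
\]
where the $Q_{ij}$ take values in $[0,1]$ and are uniformly Lipschitz, and $q'_{ij}-q_{ij}=O(h)$. By~\eqref{eq:moment}, the integral of $g'_i-g_i$ is at most $Ch^3$ over a window that is bad for no agent. It is $O(h^2)$ over any part of any window. Thus $\int_\tau^t(g_i'-g_i)\le Ch^2$ for all $\tau\le t$, and~\eqref{eq:reflection} gives $R_i'\le R_i+Ch^2$. So $J_{9n}-J^*\le Cn^{-2}$, and the claim follows because $J_K$ is nonincreasing in $K$.
\end{proof}

\section{Limits of the Parameterization}\label{sec:examples}
Both examples below have unit sensing radii and two static targets at an arbitrary distance $d\in(1,2)$. They show that the separation constant $2$ of~\cite{hall} cannot be lowered without a further hypothesis. They also show that the description by finitely many switching points and dwell times in~\cite{zhou} does not extend to all non-isolated targets.

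\smallskip
\noindent\textbf{General position cannot be dropped.}
When an edge coincides with a balance curve, switches can accumulate, as in Fuller's problem~\cite{zelikin}.

\begin{proposition}\label{prop:chatter}
Let $N=1$, $\rho_1=d-1$, $\vartheta_1=-\rho_1$, $\vartheta_2=1$ and $B_1>2B_2$. Let $s(0)=R_1(0)=0$ and $T<\min\{\rho_1,1-\rho_1,1-\rho_2\}$. Then every optimal path changes sign infinitely often.
\end{proposition}
\begin{proof}
Along every path, $g_1=B_1s$ and $g_2=A_2-B_2s^+>0$. Hence
\[
TJ=\text{const}+\int_0^TR_1-B_2\int_0^T(T-t)s^+dt .
\]
The path changes sign on each component of $\{R_1>0\}$ that ends before $T$, since $\int s=0$ there. Suppose that an optimal path has finitely many components. Let $t_0$ be the end of the last one, or $0$ if there is none. Then $R_1=0$ and $s\le0$ on $(t_0,T)$.

If $|s(t_0)|<T-t_0$, the agent could return to $0$, apply $u=1,-1,1$ for durations $h,2h,h$, and then rest. This adds $O(h^3)$ to $\int R_1$ and gains a term of order $h^2$, contradicting optimality.

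So $|s(t_0)|\ge T-t_0$, and in particular $t_0>0$. The last component starts at a time $t_1$ with $s(t_1)=0$. Apply Lemma~\ref{lem:costate} with a free endpoint. On $(t_1,t_0)$ we have $\lambda_1=t_0-t$, by (P1) if $t_0<T$, and $\lambda_2=T-t$. Wherever $s>0$ on this interval, $t_0-t\ge T-t_0$, so $\lambda_2\le2\lambda_1$. Therefore
\[
w=-B_1\lambda_1+B_2\lambda_2\one_{\{s>0\}}
\]
is negative on $(t_1,t_0)$ and nonpositive afterward. Hence $\mu<0$ and $u=-1$ on $(t_1,t_0)$. This makes $s<0$ and $R_1=0$ there, a contradiction.
\end{proof}

\noindent\textbf{The rate for teams is sharp.}
The smallest connected bipartite graph that is not a star is a chain of two agents and two targets. It already defeats the parameterization.

\begin{proposition}\label{prop:team}
For every $d\in(1,2)$, there is an instance with two agents that satisfies Assumption~\ref{ass} and has $J_K-J^*\ge\kappa K^{-2}$ for some $\kappa>0$ and all $K$.
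\end{proposition}
\begin{proof}
Put $\vartheta_1=0$, $\vartheta_2=d$, $s_1=x$ and $s_2=-y$. Choose the initial values $x_0,y_0$ and the horizon so that
\[
d-1<x_0-T,\qquad x_0+T<y_0-T,\qquad y_0+T<1 .
\]
Let $B_1=1$, $A_1=1-x_0y_0$ and $R_1(0)=0$. Put $y^*=y_0-t$ and $\lambda=B_2(T-t)/y^*$, with $B_2$ so small that $\dot\lambda\ge-1/2$. Let $R_2(0)>B_2T$. By avoiding finitely many values of $x_0y_0$ and of $A_2$, we make the ten curves distinct, so that Assumption~\ref{ass} holds.

Along every trajectory, $g_1=xy-x_0y_0$, $g_2=\text{const}-B_2x$ and $R_2>0$. Apply~\eqref{eq:duality} to target $1$ with $d\nu=(1+\dot\lambda)\,dt$. The term $\lambda xy^*=B_2(T-t)x$ cancels the contribution of target $2$, and we obtain
\begin{equation}\label{eq:excess}
TJ=\text{const}+\int_0^T\lambda x(y-y^*)+\int_0^T\lambda\zeta_1+\int_0^T(1+\dot\lambda)R_1 .
\end{equation}
The three integrands are nonnegative. They vanish for $y=y^*$ and $x=x_0y_0/y^*$, which is admissible because $y^*>(x_0+y_0)/2\ge\sqrt{x_0y_0}$. So the constant is $TJ^*$, and the first agent's optimal path is a hyperbola.

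For any trajectory, define
\[
X(t)=\int_0^t(xy^*-x_0y_0)=R_1(t)-\int_0^t\zeta_1-\int_0^tx(y-y^*).
\]
Since $\lambda$ is bounded below on $[0,T/2]$, equation~\eqref{eq:excess} gives $\int_0^{T/2}|X|\le C(J-J^*)$.

On an arc, $\dot x$ is $0$, $1$ or $-1$. Hence $\ddot X=\dot xy^*-x$ has constant sign on the arc, and $|\ddot X|\ge\kappa_0$ for a constant $\kappa_0>0$. On the first third of an arc of length $h$,
\[
|X(t)-2X(t+h/3)+X(t+2h/3)|\ge\kappa_0h^2/9 .
\]
Integrating shows that $\int|X|\ge\kappa_0h^3/54$ over the arc. If at most $K$ arcs partition $[0,T/2]$, the sum of their cubed lengths is at least $(T/2)^3K^{-2}$. This proves the claim.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
Full-speed and tracking arcs describe an optimal monitoring strategy well beyond the case of slow, separated targets. The speed bound can be replaced by finitely many changes of speed regime, and for one agent separation can be replaced by general position. For teams that share crowded targets the description can fail, and its worst-case loss with $K$ arcs is of order $K^{-2}$.

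Several questions remain. For overlapping ranges, our proof gives no explicit bound on the number of arcs, and it uses the linear decay of the sensing function. It is also open whether a larger family of arcs, including the hyperbolas of Proposition~\ref{prop:team}, gives an exact finite description for generic teams.

\begin{thebibliography}{99}
\bibitem{smith} S.~L. Smith, M.~Schwager, and D.~Rus, ``Persistent robotic tasks: Monitoring and sweeping in changing environments,'' \emph{IEEE Trans. Robotics}, vol.~28, no.~2, 2012.
\bibitem{cassandras} C.~G. Cassandras, X.~Lin, and X.~C. Ding, ``An optimal control approach to the persistent monitoring problem,'' arXiv:1202.6110, 2012.
\bibitem{hall} J.~Hall, S.~B. Andersson, and C.~G. Cassandras, ``Optimal persistent monitoring of mobile targets in one dimension,'' arXiv:2210.01294, 2022.
\bibitem{zhou} N.~Zhou, X.~Yu, S.~B. Andersson, and C.~G. Cassandras, ``Optimal event-driven multi-agent persistent monitoring of a finite set of targets,'' arXiv:1603.04128, 2016.
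\bibitem{pinto} S.~C. Pinto, S.~B. Andersson, J.~M. Hendrickx, and C.~G. Cassandras, ``Multi-agent persistent monitoring of targets with uncertain states,'' arXiv:2004.09647, 2020.
\bibitem{bilevel} J.~Hall, L.~E. Beaver, C.~G. Cassandras, and S.~B. Andersson, ``A bilevel optimization scheme for persistent monitoring,'' arXiv:2304.03667, 2023.
\bibitem{partition} J.~Hall, C.~G. Cassandras, and S.~B. Andersson, ``Online trajectory optimization for persistent monitoring problems in partitioned environments,'' arXiv:2403.19769, 2024.
\bibitem{pullan} M.~C. Pullan, ``Forms of optimal solutions for separated continuous linear programs,'' \emph{SIAM J. Control Optim.}, vol.~33, no.~6, 1995.
\bibitem{weiss} G.~Weiss, ``A simplex based algorithm to solve separated continuous linear programs,'' \emph{Math. Program.}, vol.~115, pp.~151--198, 2008.
\bibitem{skorokhod} A.~V. Skorokhod, ``Stochastic equations for diffusion processes in a bounded region,'' \emph{Theory Probab. Appl.}, vol.~6, pp.~264--274, 1961.
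\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.
\bibitem{zelikin} M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}. Birkh\"auser, 1994.
\end{thebibliography}

\end{document}
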